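\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\def\Pr{\mathbb{P}}
\def\Reals{\mathbb{R}}
\def\cf#1{\mathbf{1}\{#1\}}
\def\Grp#1{\left(#1\right)}
\def\Cbr#1{\left\{#1\right\}}
\def\Sbr#1{\left[#1\right]}
\def\toi{\to\infty}
\def\qed{\hfill$\Box$\medbreak}

\begin{document}

\noindent
A SHORT PROOF OF THE DATA VOLUME ASYMPTOTICS FOR MULTIPLE TESTS WITH
FEW REPLICATIONS PER NULL

\vskip 8mm
\noindent Claude. Autonomous unpublished manuscript

\vskip 5mm
\noindent ABSTRACT

When false nulls differ from true ones by a small amount $\delta$ and
each null has only $k$ replications, the volume of data needed for a
trustworthy rejection is governed by the probability that a likelihood
ratio passes a fixed threshold.  \citet{chi:08} found the exact
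asymptotics of this probability for regular parametric families, with
$k$ growing slightly more slowly than $|\delta|^{-2}$.  We give a short
proof based on Taylor's formula and the normal tail, with no appeal to
a Berry--Esseen or large deviations theorem.  The log-likelihood ratios
of the observations are replaced one at a time by those of a normal
model.  A single pass covers true and false nulls, in any dimension,
and one of the four original assumptions is not needed.  A short proof
of the companion theorem on Gamma distributions is also given.

\section{Introduction} \label{sec:intro}
A study with too few replications per null can still produce a
convincing rejection, provided that it examines enough nulls.  The
price is paid in data volume, that is, the product of the number $N$ of
nulls and the number $k$ of replications of each.  \citet{chi:08}
determined this price under a conditional form of the positive false
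discovery rate (pFDR) of \citet{storey:03}.  The main theorem of that
paper, its Theorem~3.1, gives an asymptotic equivalent for the
probability that one null yields enough evidence to be rejected.  It
implies that the required volume is of larger order than
$|\delta|^{-2}$, where $\delta$ is the difference between the
parameters of false and true nulls.

The only proof known to us is the original one.  It splits the
log-likelihood ratio into a score sum and a remainder, and confines the
remainder to an $\epsilon$-band outside an exceptional event.  The tail
of the score sum is then obtained from Bikelis' nonuniform
Berry--Esseen inequality \citep[see][]{nagaev:79}, and $\epsilon$ is
sent to 0.  This is done under true nulls and again under false nulls,
after which the two answers are reconciled by a Lipschitz condition on
the Fisher information.

The proof given here does without these steps.  We write the whole
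probability as one expectation under the true null, and exchange the
summands of the log-likelihood ratio for normal ones.  The function
being integrated grows like $e^y$, which would ordinarily call for
bounds on exponential moments.  Here those bounds are automatic: every
intermediate sum is itself a log-likelihood ratio, so its exponential
has mean exactly 1.  The exchange costs a power of $|\delta|$, whereas
the probability in question decays more slowly than any such power.
The general theorem is thereby reduced to the normal case.

The ingredients have a long history.  The replacement method is due to
\citet{lindeberg:22}; see \citet{eichelsbacher:lowe:17} for a version
aimed at moderate deviations on the logarithmic scale.  Approximation
by a normal experiment, and the relation between the mean and variance
of a small log-likelihood ratio, belong to Le Cam's theory
\citep{lecam:yang:00}.  A quantitative normal approximation for
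products of two-hypothesis experiments is derived by \citet{dong:22}
from the Berry--Esseen theorem.  It is also familiar that an absolute
error bound yields relative accuracy in a logarithmic zone; see
\citet{petrov:99} and references therein.  The passage from an
exponential rate in the law of large numbers to the tail of one summand
goes back to \citet{baum:62}.  Moderate deviations of likelihood ratios
in the opposite regime $k|\delta|^2\toi$ are studied by
\citet{inglot:20} and \citet{ermakov:26}.  From \citet{chi:08} we keep
the formulation, the expansion of the log-likelihood at both parameter
values, and the calculation for normal means.  None of these works is
needed in order to check the proofs.

Section \ref{sec:setup} reduces the data volume to a tail probability.
Section \ref{sec:main} states the general theorem, the comparison with
the normal model on which it rests, and the result for Gamma
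distributions.  Section \ref{sec:summary} has some remarks.  All the
proofs are in the Appendix.

\section{Preliminaries} \label{sec:setup}
We use the random effects model \citep{efron:etal:01}.  The nulls
$H_1,\ldots,H_N$, together with their samples, are independent, and
each is false with a fixed probability $a\in(0,1)$.  The sample
$X_1,\ldots,X_k$ attached to a null is i.i.d.\ with density $f_0$ if
the null is true and $f_a$ if it is false.  Both densities are positive
on the sample space.  Put
\begin{align*}
  \Lambda=\sum_{j=1}^k \ln\frac{f_a(X_j)}{f_0(X_j)}, \qquad
  m(y)=1-a+ae^y.
\end{align*}
The unconditional distribution of the sample has density $m(\Lambda)$
relative to its distribution under a true null, and the posterior
probability that the null is true is $(1-a)/m(\Lambda)$.  Given
$\alpha\in(0,1)$, this posterior probability is at most $\alpha$
exactly when $\Lambda\ge b$, where
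\begin{align*}
  b=\ln Q_\alpha, \qquad Q_\alpha=\frac{(1-a)(1-\alpha)}{a\alpha}.
\end{align*}
Let $\delta$ index the difference between $f_a$ and $f_0$, and let
$E_0$ be expectation under a true null.  The quantity to be evaluated
is
\begin{align}
  p_{k,\delta}(\alpha)=\Pr(\Lambda\ge b)
  =E_0\Sbr{m(\Lambda)\cf{\Lambda\ge b}}.  \label{eq:p}
\end{align}

Its connection with data volume is as follows \citep{chi:08,
chi:tan:08}.  Given the data, the expected fraction of true nulls in a
nonempty set of rejections is the average of their posterior
probabilities of being true.  It can be made at most $\alpha$ if and
only if some null has $\Lambda\ge b$, an event of probability
$1-(1-p_{k,\delta}(\alpha))^N$.  Let $N_*$ be the least $N$ for which
this probability reaches a prescribed $p\in(0,1)$.  If
$0<p_{k,\delta}(\alpha)\to0$, the minimum data volume satisfies
\begin{align}
  V_*=kN_*\sim\frac{k}{p_{k,\delta}(\alpha)}\ln\frac1{1-p},
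  \label{eq:volume}
\end{align}
where $\sim$ means that the ratio of the two sides tends to 1.

\section{Statement of main results} \label{sec:main}
Throughout, $a$ and $\alpha$ are fixed with $Q_\alpha>1$, so that
$b>0$.  All the asymptotic formulas involve the constant
\begin{align}
  \kappa=\frac{(1-a)e^{-b/2}+ae^{b/2}}{\sqrt{2\pi}}
  =\sqrt{\frac{(1-a)a}{2\pi(1-\alpha)\alpha}}.  \label{eq:kappa}
\end{align}

\subsection{Data volume for general parametric families}
\label{subsec:general}
Let $\{f_\theta,\theta\in\Theta\}$ be positive densities on a common
space, with $\Theta\subset\Reals^d$ open and
$\ell(\theta,x)=\ln f_\theta(x)$ twice differentiable in $\theta$.
Under $f_\theta$, the score $\dot\ell(\theta,X)$ is supposed to have
mean 0 and covariance matrix $I(\theta)$.  Write
\begin{align}
  \ell(\theta',x)-\ell(\theta,x)
  =(\theta'-\theta)^T\dot\ell(\theta,x)
  +\tfrac12(\theta'-\theta)^TA(\theta,\theta',x)(\theta'-\theta),
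  \label{eq:expand}
\end{align}
with $A$ a symmetric matrix, and let $\|M\|$ denote the largest
absolute entry of a matrix $M$.  The conditions of \citet{chi:08} are
listed below with their original numbers.

\paragraph{Assumptions.}
\begin{enumerate}
\item \label{A:pd} The matrix $I(\theta_0)$ is positive definite.
\item \label{A:lip} $\|I(\theta)-I(\theta_0)\|=O(|\theta-\theta_0|)$ as
  $\theta\to\theta_0$.
\item \label{A:mom}
  $M_3=\sup_\theta E_\theta|\dot\ell(\theta,X)|^3$ is finite.
\item \label{A:exp} To each $\epsilon>0$ correspond
  $r,\lambda_0,\lambda>0$ such that, whenever $|\theta-\theta'|<r$ and
  $X_1,X_2,\ldots$ are i.i.d.\ with density $f_\theta$,
  \begin{align*}
    \Pr\Grp{\Big\|\sum_{j=1}^n[A(\theta,\theta',X_j)+I(\theta)]\Big\|
      >n\epsilon}\le\lambda_0e^{-\lambda n}, \qquad n\ge1.
  \end{align*}
\end{enumerate}

Take $f_0=f_{\theta_0}$ and $f_a=f_\theta$, and set
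\begin{align*}
  \delta=\theta-\theta_0\ne0, \qquad q=\delta^TI(\theta_0)\delta,
  \qquad v=kq.
\end{align*}

\begin{theorem} \label{thm:main}
  Let Assumptions \ref{A:pd} and \ref{A:mom} hold, and let Assumption
  \ref{A:exp} hold for $\epsilon=1$.  Suppose that, as $\delta\to0$,
  \begin{align}
    k=\frac1{|\delta|^2s(\delta)}, \quad\text{with}\quad
    s(\delta)\toi \quad\text{and}\quad
    \frac{s(\delta)}{\ln(1/|\delta|^2)}\to0.  \label{eq:k}
  \end{align}
  Then
  \begin{align}
    p_{k,\delta}(\alpha)\sim
    \frac{\kappa\sqrt v}{b}\exp\Cbr{-\frac{b^2}{2v}}.  \label{eq:main}
  \end{align}
\end{theorem}

For $d=1$, \eqref{eq:main} is the conclusion of Theorem~3.1 of
\citet{chi:08}, in whose prefactor $\delta$ is to be read as
$|\delta|$.  For $d>1$, it is the conclusion of Corollary~3.1 there.
Assumption \ref{A:lip} is not used.  By \eqref{eq:volume},
\begin{align*}
  V_*\sim\ln\frac1{1-p}\cdot\frac{kb}{\kappa\sqrt v}
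  \exp\Cbr{\frac{b^2}{2v}}.
\end{align*}
Thus $|\delta|^2V_*$ has the order of $\sqrt v\,e^{b^2/(2v)}$, which
tends to infinity.

\subsection{Comparison with tests on normal means}
\label{subsec:normal}
If $f_0$ and $f_a$ are the densities of $N(0,1)$ and $N(\sqrt q,1)$,
then $\Lambda$ is $N(-v/2,v)$ under a true null and $N(v/2,v)$ under a
false one.  In this model, $\Pr(\Lambda\ge x)$ equals
\begin{align}
  \tilde p(x)=(1-a)\bar\Phi\Grp{\frac{x+v/2}{\sqrt v}}
  +a\bar\Phi\Grp{\frac{x-v/2}{\sqrt v}},  \label{eq:normal}
\end{align}
where $\bar\Phi$ is the upper tail of $N(0,1)$.  The general model
differs from this one only by a small shift of the threshold and a
small additive error.

\begin{prop} \label{prop:compare}
  Let the family be as in Theorem \ref{thm:main} and put
  $w=|\delta|^{1/4}$.  There is a constant $C$ such that, for all small
  enough $\delta\ne0$ and all $k\ge1$,
  \begin{align}
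    \tilde p(b+w)-Ck|\delta|^2w\le p_{k,\delta}(\alpha)
    \le\tilde p(b-w)+Ck|\delta|^2w.  \label{eq:compare}
  \end{align}
\end{prop}

\subsection{Tests on Gamma scale parameters} \label{subsec:gamma}
For Gamma distributions, much smaller $k$ can be allowed.  The
following result is independent of the preceding two.

\begin{theorem} \label{thm:gamma}
  Let $f_0$ and $f_a$ be Gamma densities with a fixed shape $\nu>0$ and
  with scales $1$ and $1+\delta$, respectively.  Put
  $\varphi(t)=t-\ln(1+t)$.  If $\delta\downarrow0$, $k\delta\toi$ and
  $k\delta^2\to0$, then
  \begin{align}
    p_{k,\delta}(\alpha)\sim\frac{\kappa\sqrt{k\nu}\,\delta}{b}
    \exp\Cbr{-k\nu\,\varphi\Grp{\frac b{k\nu\delta}}}.
    \label{eq:gamma}
  \end{align}
\end{theorem}

This is Theorem~3.2 of \citet{chi:08} with a misprint corrected.  The
denominator $b$ of the prefactor is printed there as $\sqrt b$,
although the tail estimates in the proof given there lead to $b$.

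\section{Summary and remarks} \label{sec:summary}
The asymptotics of the minimum data volume for a regular family follow
from the normal case by one telescoping sum.  The family enters only
through two moment estimates for the log-likelihood ratio $Y$ of a
single observation, given in Lemma \ref{lemma:moments}.  Hence
\eqref{eq:main} holds under \eqref{eq:k} whenever those estimates do,
with $q$ of exact order $|\delta|^2$, even if $\ell$ is not
differentiable.  For example, in the Laplace location family,
$|Y|\le|\delta|$, with equality outside an event of probability
$O(|\delta|)$.  Both estimates then hold with $q=\delta^2$.

The restriction $s(\delta)=o(\ln(1/|\delta|))$ serves to make the
errors in \eqref{eq:compare} negligible.  Since \eqref{eq:compare}
bounds an absolute error, it does not reach the much smaller
probabilities that Theorem \ref{thm:gamma} covers.  This is why that
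theorem has a separate proof.

\renewcommand{\thesection}{A}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix: technical details}

\subsection{Proofs for general parametric families}
The constants implied by $O(\cdot)$ below do not depend on $\delta$,
$k$ or $j$.

\paragraph{\it Proof of Proposition \ref{prop:compare}.}
Let $Y=\ell(\theta,X)-\ell(\theta_0,X)$, where $X$ has density
$f_{\theta_0}$, and let $Z$ be $N(-q/2,q)$.  The proof of the following
lemma is deferred to the end of this subsection.

\begin{lemma} \label{lemma:moments}
  For both $\xi=Y$ and $\xi=Z$, as $\delta\to0$,
  \begin{align}
    E\xi^2=q+O(|\delta|^3), \qquad
    E\Sbr{(1+e^\xi)|\xi|^3}=O(|\delta|^3).  \label{eq:moments}
  \end{align}
\end{lemma}

If a smooth function $g$ satisfies $|g'''(y)|\le Ke^y$ for all $y$,
then by Taylor's formula,
\begin{align}
  \big|g(u+y)-g(u)-g'(u)y-\tfrac12g''(u)y^2\big|
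  \le Ke^u(1+e^y)|y|^3.  \label{eq:taylor}
\end{align}
Note that $Ee^Y=Ee^Z=1$.  Therefore \eqref{eq:moments} and
\eqref{eq:taylor}, with $g=\exp$ and $u=0$, give
\begin{align}
  E\xi=-q/2+O(|\delta|^3), \qquad \xi=Y,Z.  \label{eq:mean}
\end{align}

Fix a smooth $h:\Reals\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on
$[1,\infty)$.  Take $\delta$ so small that $w<\min(1,b)$, and define
\begin{align*}
  g_-(y)=m(y)\,h\Grp{\frac{y-b}w}, \qquad
  g_+(y)=m(y)\,h\Grp{\frac{y-b+w}w}.
\end{align*}
Let $g$ be either function.  It vanishes for $y\le0$, while for $y\ge0$
the function $m$ and its derivatives lie between 0 and $e^y$.  Hence
$|g^{(i)}(y)|\le Ke^y$ for $0\le i\le3$ and all $y$, with
$K=O(w^{-3})$.

Let $Y_1,\ldots,Y_k$ and $Z_1,\ldots,Z_k$ be mutually independent
copies of $Y$ and $Z$, and put
\begin{align*}
  \Lambda=\sum_{i=1}^kY_i, \qquad W=\sum_{i=1}^kZ_i, \qquad
  U_j=\sum_{i<j}Y_i+\sum_{i>j}Z_i.
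\end{align*}
Then $Ee^{U_j}=1$, so $E|g^{(i)}(U_j)|\le K$.  Since $U_j$ is
independent of $Y_j$ and $Z_j$, \eqref{eq:moments}--\eqref{eq:mean}
show that for both $\xi=Y_j$ and $\xi=Z_j$,
\begin{align*}
  Eg(U_j+\xi)=Eg(U_j)-\frac q2Eg'(U_j)+\frac q2Eg''(U_j)
  +O(K|\delta|^3).
\end{align*}
Subtract one case from the other and sum over $j$.  The sum telescopes,
because $U_j+Y_j=U_{j+1}+Z_{j+1}$, and leaves
\begin{align}
  Eg(\Lambda)-Eg(W)=O(k|\delta|^3w^{-3})=O(k|\delta|^2w).
  \label{eq:swap}
\end{align}

By \eqref{eq:p}, $Eg_-(\Lambda)\le p_{k,\delta}(\alpha)\le
Eg_+(\Lambda)$.  In the normal model, the same identity reads
$\tilde p(x)=E[m(W)\cf{W\ge x}]$, so $Eg_-(W)\ge\tilde p(b+w)$ and
$Eg_+(W)\le\tilde p(b-w)$.  Together with \eqref{eq:swap}, these
inequalities give \eqref{eq:compare}.  \qed

\paragraph{\it Proof of Theorem \ref{thm:main}.}
By Assumption \ref{A:pd}, $v$ has the exact order of
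$k|\delta|^2=1/s(\delta)$.  So \eqref{eq:k} gives $v\to0$ and
$1/v=o(\ln(1/w))$.  In particular $w/v\to0$, and for
$x\in\{b-w,b+w\}$,
\begin{align*}
  \frac{(x\pm v/2)^2}{2v}=\frac{b^2}{2v}\pm\frac b2+o(1).
\end{align*}
Let $T$ be the right hand side of \eqref{eq:main}.  Since
$\bar\Phi(t)\sim e^{-t^2/2}/(\sqrt{2\pi}\,t)$ as $t\toi$,
\eqref{eq:normal} and \eqref{eq:kappa} yield $\tilde p(b\pm w)\sim T$.
Also $|\ln T|=O(1/v)=o(\ln(1/w))$, so $w=o(T)$.  Both bounds in
\eqref{eq:compare} are therefore $(1+o(1))T$.  \qed

\paragraph{\it Proof of Lemma \ref{lemma:moments}.}
For $Z$, we have $EZ^2=q+q^2/4$ and $E[e^Z|Z|^3]=E|Z|^3=O(q^{3/2})$,
because weighting by $e^Z$ turns the law of $Z$ into that of $-Z$.

For $Y$, let $(\vartheta,\vartheta')$ be either $(\theta_0,\theta)$ or
$(\theta,\theta_0)$, and let the observations have density
$f_\vartheta$.  Put $B_j=A(\vartheta,\vartheta',X_j)+I(\vartheta)$ and
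$S_n=B_1+\cdots+B_n$.  As $B_1$ has the law of $S_{n+1}-S_n$,
Assumption \ref{A:exp} with $\epsilon=1$ gives, for $|\delta|<r$ and
$n\ge1$,
\begin{align*}
  \Pr(\|B_1\|>2n+1)\le\Pr(\|S_{n+1}\|>n+1)+\Pr(\|S_n\|>n)
  \le2\lambda_0e^{-\lambda n}.
\end{align*}
Since $\|I(\vartheta)\|\le M_3^{2/3}$, it follows that
$E_\vartheta\|A(\vartheta,\vartheta',X)\|^3=O(1)$.  Thus, in the
expansion \eqref{eq:expand} of $\ell(\vartheta',X)-\ell(\vartheta,X)$,
the quadratic term has $L^3(f_\vartheta)$ norm $O(|\delta|^2)$.  The
linear term has norm $O(|\delta|)$ by Assumption \ref{A:mom}.
Consequently,
\begin{align*}
  E\Sbr{(1+e^Y)|Y|^3}
  =\sum_{\vartheta\in\{\theta_0,\theta\}}
  E_\vartheta|\ell(\theta,X)-\ell(\theta_0,X)|^3=O(|\delta|^3).
\end{align*}
For $\vartheta=\theta_0$, the linear term has $L^2$ norm $\sqrt q$.
Hence $(EY^2)^{1/2}=\sqrt q+O(|\delta|^2)$, and squaring completes the
proof.  \qed

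\subsection{Proof for Gamma scale parameters}
\paragraph{\it Proof of Theorem \ref{thm:gamma}.}
Let $z=k\nu$, and let $G$ be the upper tail of the Gamma distribution
with shape $z$ and scale 1.  Since
$\Lambda=\frac\delta{1+\delta}\sum_jX_j-z\ln(1+\delta)$,
\begin{gather*}
  p_{k,\delta}(\alpha)=(1-a)G(x_0)+aG(x_1), \\
  \text{where}\quad x_1=\frac{b+z\ln(1+\delta)}\delta, \qquad
  x_0=(1+\delta)x_1.
\end{gather*}
Put $\gamma(x)=x^ze^{-x}/\Gamma(z)$.  For $x>z$,
\begin{align*}
  -\frac d{dx}\,\frac{\gamma(x)}{x-z}
  =\frac{x^{z-1}e^{-x}}{\Gamma(z)}\Sbr{1+\frac x{(x-z)^2}}.
\end{align*}
The bracket decreases in $x$, so integration over $(x,\infty)$ gives
\begin{align}
  G(x)\le\frac{\gamma(x)}{x-z}\le G(x)\Sbr{1+\frac x{(x-z)^2}}.
  \label{eq:mills}
\end{align}

Let $\tau=b/(z\delta)$.  The hypotheses imply $z\toi$, $\tau\to0$,
$\delta=o(\tau)$ and $z\tau^2\toi$.  We have $x_1=z(1+t)$ with
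$t=\tau-\delta/2+O(\delta^2)$.  Hence, for $i=0,1$, $x_i\sim z$ and
$x_i-z\sim z\tau=b/\delta$, and \eqref{eq:mills} yields
$G(x_i)\sim\delta\gamma(x_i)/b$.  As $\varphi'(u)=u/(1+u)$, the mean
value theorem gives $z[\varphi(\tau)-\varphi(t)]\sim z\tau\delta/2=b/2$.
By Stirling's formula,
\begin{align*}
  \gamma(x_1)=\frac{z^ze^{-z}}{\Gamma(z)}e^{-z\varphi(t)}
  \sim\sqrt{\frac z{2\pi}}\,e^{b/2-z\varphi(\tau)}.
\end{align*}
Finally, $\gamma(x_0)/\gamma(x_1)=(1+\delta)^ze^{-\delta x_1}=e^{-b}$.
Adding the two terms of $p_{k,\delta}(\alpha)$ and using
\eqref{eq:kappa}, we obtain \eqref{eq:gamma}.  \qed

\end{document}
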